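# Random Restrictions of Linear Codes: A Short Inductive Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

*Saraf and Yekhanin showed that a $k$-dimensional linear code of relative distance $\delta$, restricted to $O_\delta(k)$ random coordinates, is likely to keep its dimension and a constant fraction of its relative distance, whatever the size of the field. We prove this theorem by one induction on the number of sampled coordinates. The proof involves no counting and no tail inequality.*

*For a linear code of dimension $k$ and relative distance at least $\delta$ over any field, with coordinates sampled independently and uniformly, we obtain the following.*

- *For $s\ge 8k/\delta$, the restriction to $s$ coordinates has dimension $k$ and relative distance above $\delta/8$, with probability at least $1-(2/e)^{\delta s/2}\ge 1-e^{-k}$. For $\delta\le 1/2$ and general codes over large fields, the order $k/\delta$ cannot be improved.*
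- *For $0<\epsilon<1$, the same induction with different constants gives relative distance above $(1-\epsilon)\delta$ from $O\big(k\ln(2/\epsilon)/(\epsilon^2\delta)\big)$ coordinates.*

## 1 Introduction

Interpolation from corrupted values has been studied for several classes of polynomials over finite fields, including multivariate polynomials of low degree [4] and sparse univariate polynomials [10, 12]. A basic question is how many evaluation points are needed.

Consider the polynomials in $\mathbb{F}_q[x]$ that are spanned by $k$ known monomials of degree at most $(1-\delta)q$. Their tables of values form a linear code of dimension $k$ and relative distance at least $\delta$. A set of points allows recovery from a constant fraction of errors exactly when distinct codewords remain far apart on that set. The Chernoff bound and a union bound over the $q^k$ codewords show that $O_\delta(k\log q)$ random points are enough.

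The main theorem of Saraf and Yekhanin [10, Theorem 3] removes the factor $\log q$, for every linear code. It states that for $\delta>8\delta'>0$ there is a constant $c_\delta$ with the following property. If $c_\delta k\le s\le n$, then the restriction of any $[n,k,\delta n]_q$ code to a random multi-set of $s$ coordinates is an $[s,k,\delta's]_q$ code with probability at least $1-\exp_\delta(-k)$. They apply this theorem to noisy interpolation and to the local decoding of matching vector codes.

We give a short proof of the full theorem, with $c_\delta=8/\delta$. Suppose that we are searching a subspace $V$ of the code for a nonzero vector whose weight on the sample is at most $w$, and that we look at the first sampled coordinate. If all of $V$ vanishes there, nothing changes. Otherwise, which happens with probability at least $\delta$, the search splits in two. Vectors that vanish at the coordinate lie in a subspace of smaller dimension, and the other vectors have used up one unit of weight. In both branches $\dim V+w$ drops by one. Thus the quantity $4^{\dim V+w}$, summed over the branches, is halved. In expectation it shrinks by a factor of at least $1-\delta/2$ per sample, and this gives the theorem.

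### 1.1 Earlier proofs

The proof in [10] has three stages. The first shows that a random column raises the rank of a rank-deficient submatrix of the generator matrix with probability at least $\delta$. The second uses a union bound over sets of positions to estimate the probability that the whole sample has deficient rank. The third passes from rank to distance: it cuts the sample into blocks of size $\lceil1/\delta\rceil$, takes another union bound over sets of blocks, and estimates the resulting product of binomial coefficients. We keep the observation behind the first stage, which takes one sentence to prove. The other two stages are not needed.

Alon [1] gave a different proof. It works over arbitrary fields and gives relative distance arbitrarily close to $\delta$. He observes that the supports of the codewords form a set system of VC-dimension at most $k$, and applies techniques from the theory of $\epsilon$-nets and $\epsilon$-approximations [6, 13]. These techniques rest on the Sauer–Shelah lemma, double sampling, and binomial tail estimates. Our proof uses none of these tools. It also avoids the factor $\log(1/\delta)$ in the sample size, which is necessary for general set systems of VC-dimension $k\geq 2$ [7].

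### 1.2 Related techniques

Sample compression [5, 8] offers a third route to the theorem. If some nonzero codeword has low weight on the sample, then one such codeword can be specified by fewer than $k$ of the sampled coordinates. One can then take a union bound over these small subsamples and apply a Chernoff bound to the remaining samples.

Closely related estimates are known for optimization problems in which some of the sampled constraints are discarded [2, 3]. In particular, the bound of Campi and Garatti [2] for convex programs combines the dimension with the number of discarded constraints much as our Lemma 1 combines $\dim V$ with $w$. Splitting a family according to one coordinate is also classical, as in deletion–contraction recurrences and the inductive proof of the Sauer–Shelah lemma [11]. Our contribution is to apply this split directly to the failure probability, so that one recurrence replaces both the counting and the tail estimate. We have not seen the theorem proved in this way.

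### 1.3 Organization

Section 2 fixes notation. Lemma 1 and Theorem 2 in Section 3 make up the entire proof of the main theorem, and Section 3.1 derives the interpolation result. Sections 4 and 5 are supplements. The former preserves nearly all of the distance, and the latter gives a lower bound on the sample size.

## 2 Notation

Throughout, $\mathbb{F}$ is an arbitrary field, $k\ge1$ is an integer, and $0<\delta\le1$.

- $\mathrm{wt}(\mathbf{v})$ is the number of nonzero coordinates of a vector $\mathbf{v}$;
- For real $d$, an $[n,k,d]$ code is a $k$-dimensional subspace of $\mathbb{F}^n$ whose nonzero vectors all have weight at least $d$. A subscript $q$ indicates that $\mathbb{F}=\mathbb{F}_q$;
- A random multi-set of size $s$ in $[n]$ is a sequence $S=(i_1,\ldots,i_s)$ of independent uniform elements of $[n]$. This is the sampling model of [10];
- $\mathbf{v}|_S=(\mathbf{v}(i_1),\ldots,\mathbf{v}(i_s))$, and $C|_S=\{\mathbf{v}|_S : \mathbf{v}\in C\}$.

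## 3 Random restrictions keep a constant fraction of the distance

Fix an $[n,k,\delta n]$ code $C$. For a subspace $V\subseteq C$, a real $w$, and a random multi-set $S$ of size $s\ge0$, put

$$P_s(V,w)=\Pr_S\big[\text{some nonzero }\mathbf{v}\in V\text{ has }\mathrm{wt}(\mathbf{v}|_S)\le w\big].$$

**Lemma 1** *For every integer $s\ge0$, subspace $V\subseteq C$, and real $w$,*

$$P_s(V,w)\le 4^{\dim V+w}\,(1-\delta/2)^s.$$

**Proof:** We use induction on $s$. If $V=\{0\}$ or $w<0$, the left side is zero, so assume that $V\ne\{0\}$ and $w\ge0$. For $s=0$ the right side is then at least $1$. For $s\ge1$, let $B=4^{\dim V+w}(1-\delta/2)^{s-1}$, write $S=(i,S')$, and condition on $i$.

- *All vectors of $V$ vanish at $i$.* Then each of them has the same weight on $S$ as on $S'$. The conditional probability is $P_{s-1}(V,w)\le B$.
- *Some vector of $V$ does not vanish at $i$.* Then $V_i=\{\mathbf{v}\in V:\mathbf{v}(i)=0\}$ has dimension $\dim V-1$. A vector of $V$ with weight at most $w$ on $S$ either lies in $V_i$ and has weight at most $w$ on $S'$, or has weight at most $w-1$ on $S'$. The conditional probability is therefore at most
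$$P_{s-1}(V_i,w)+P_{s-1}(V,w-1)\le B/4+B/4=B/2.$$

The second case has probability $p\ge\delta$, because $V$ contains a vector with at least $\delta n$ nonzero coordinates. Hence $P_s(V,w)\le(1-p)B+pB/2\le(1-\delta/2)B$. ■

**Theorem 2** *Let $C$ be an $[n,k,\delta n]$ code over any field, and let $S$ be a random multi-set of size $s\ge8k/\delta$ in $[n]$. With probability at least*

$$1-(2/e)^{\delta s/2}\ \ge\ 1-e^{-k},$$

*the code $C|_S$ has dimension $k$ and minimum distance greater than $\delta s/8$.*

**Proof:** Since $k+\delta s/8\le\delta s/4$, Lemma 1 gives

$$P_s(C,\delta s/8)\le4^{\delta s/4}\,e^{-\delta s/2}=(2/e)^{\delta s/2}\le(2/e)^{4k}\le e^{-k},$$

where the last step is $16\le e^3$. Outside an event of this probability, every nonzero codeword has weight above $\delta s/8$ on $S$. In particular no nonzero codeword restricts to zero, so $\dim C|_S=k$. ■

A code of distance greater than $\delta s/8$ has distance at least $\delta's$ for every $\delta'<\delta/8$. Thus Theorem 2 contains [10, Theorem 3], with $c_\delta=8/\delta$. The hypotheses that the field is finite and that $s\le n$ are not needed.

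### 3.1 Interpolating sparse polynomials from noisy values

We now deduce [10, Theorem 5] with explicit constants. The definition and the deduction follow [10].

**Definition 3** *Let $L\subseteq\mathbb{F}_q[x]$. A multi-set $S$ of $s$ points of $\mathbb{F}_q$ is an $\alpha$-noisy interpolating set for $L$ if, for every $\mathbf{y}\in\mathbb{F}_q^s$, at most one $f\in L$ has values on $S$ that differ from $\mathbf{y}$ in at most $\alpha s$ positions.*

**Theorem 4** *Let $D$ be a fixed set of $k$ integers between $0$ and $(1-\delta)q$, and let $L\subseteq\mathbb{F}_q[x]$ be the span of the monomials $x^d$, $d\in D$. A random multi-set of $s\ge8k/\delta$ points of $\mathbb{F}_q$ is a $\delta/16$-noisy interpolating set for $L$ with probability at least $1-e^{-k}$.*

**Proof:** A nonzero polynomial in $L$ has at most $(1-\delta)q$ roots, so the tables of values of the polynomials in $L$ form a $[q,k,\delta q]_q$ code. By Theorem 2, with probability at least $1-e^{-k}$ every two distinct polynomials in $L$ differ in more than $\delta s/8$ positions of $S$. They cannot then both lie within distance $\delta s/16$ of the same $\mathbf{y}$. ■

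## 4 Larger restrictions keep nearly all of the distance

Lemma 1 assigns the factor $1/4$ to each of the two branches. Unequal factors give a distance close to $\delta s$. We keep the code $C$ and the notation $P_s$ of Section 3.

**Lemma 5** *Let $a,b>0$ with $a+b\le1$. For every integer $s\ge0$, subspace $V\subseteq C$, and real $w$,*

$$P_s(V,w)\le a^{-\dim V}\,b^{-w}\,\big(1-\delta(1-a-b)\big)^s.$$

**Proof:** We repeat the induction of Lemma 1. Again we may assume that $V\ne\{0\}$ and $w\ge0$, and then the right side is at least $1$ for $s=0$. For $s\ge1$, let $B$ be the right side with $s-1$ in place of $s$. In the first case the conditional probability is at most $B$. In the second case, which has probability $p\ge\delta$, it is at most

$$P_{s-1}(V_i,w)+P_{s-1}(V,w-1)\le aB+bB.$$

Hence $P_s(V,w)\le\big(1-p(1-a-b)\big)B\le\big(1-\delta(1-a-b)\big)B$. ■

For comparison, over $\mathbb{F}_q$ the Chernoff argument gives $P_s(C,w)\le q^k\,b^{-w}\big(1-\delta(1-b)\big)^s$. Lemma 5 replaces $q$ by a constant $1/a$ of our choice, at the price of replacing $1-b$ by $1-a-b$.

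**Theorem 6** *Let $C$ be an $[n,k,\delta n]$ code over any field, let $0<\epsilon<1$, and let $S$ be a random multi-set in $[n]$ of size*

$$s\ge\frac{16\,k\ln(2/\epsilon)}{\epsilon^2\delta}.$$

*With probability at least $1-e^{-\epsilon^2\delta s/8}$, the code $C|_S$ has dimension $k$ and minimum distance greater than $(1-\epsilon)\delta s$.*

**Proof:** Apply Lemma 5 with $V=C$, $a=\epsilon^2/4$, $b=1-\epsilon$, and $w=(1-\epsilon)\delta s$. We have

$$-(1-\epsilon)\ln(1-\epsilon)=\epsilon-\sum_{j\ge2}\frac{\epsilon^j}{j(j-1)}\le\epsilon-\frac{\epsilon^2}{2}.$$

The three factors in the lemma therefore satisfy

$$a^{-k}=e^{2k\ln(2/\epsilon)}\le e^{\epsilon^2\delta s/8},\qquad b^{-w}\le e^{(\epsilon-\epsilon^2/2)\delta s},\qquad\big(1-\delta(1-a-b)\big)^s\le e^{-(\epsilon-\epsilon^2/4)\delta s}.$$

Their product is at most $e^{-\epsilon^2\delta s/8}$. The claim about the dimension follows as in Theorem 2. ■

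Preserving relative distance close to $\delta$ with $O_{\delta,\epsilon}(k)$ coordinates is Alon's result [1]. Theorem 6 gives it an elementary proof, with a sample size that is linear in $1/\delta$.

## 5 A lower bound on the sample size

The following example shows that the order $k/\delta$ in Theorem 2 is needed even to preserve the dimension.

**Theorem 7** *Let $\delta\le1/2$ and $k\le\delta n$, and let $q\ge n$ be a prime power. There is an $[n,k,\delta n]_q$ code $C$ such that, for a random multi-set $S$ of any size $s$,*

$$\Pr_S\big[\dim C|_S=k\big]\le2\delta s/k.$$

**Proof:** Let $m=\lceil\delta n\rceil+k-1$, so that $m\le2\delta n\le n$. Take a Reed–Solomon code of length $m$ and dimension $k$, which has distance $\lceil\delta n\rceil$, and append $n-m$ zero coordinates. The restriction can have dimension $k$ only if at least $k$ samples fall among the first $m$ coordinates. The expected number of such samples is $sm/n\le2\delta s$, and Markov's inequality gives the bound. ■

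For this code, success with probability $1/2$ requires $s\ge k/(4\delta)$.

## 6 Conclusions

The random restriction theorem of Saraf and Yekhanin follows from one recurrence, in which a sampled coordinate lowers either the dimension or the permitted weight. We close with three questions that this argument does not answer.

- The evaluation points in Theorem 4 are random. Saraf and Yekhanin [10] ask for explicit noisy interpolating sets of size $O(k)$, and our proof does not supply them.
- Like [10, Theorem 5], Theorem 4 fixes the monomial degrees in advance. Do $O_\delta(k)$ random points work simultaneously for all $k$-sparse polynomials of degree at most $(1-\delta)q$?
- The general bound of Li, Long and Srinivasan [9] for set systems of VC-dimension $k$ gives the conclusion of Theorem 6, with constant probability, from $O\big(k\ln(2/\delta)/(\epsilon^2\delta)\big)$ samples. Our bound has $\ln(2/\epsilon)$ in place of $\ln(2/\delta)$. Can both logarithms be avoided for linear codes?
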